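# IMPROVING ON THE LASSO AND ON SUBSET SELECTION FOR EVERY LINEAR COMBINATION AT ONCE, IN NORMAL REGRESSION OF FULL RANK

Claude

*Autonomous unpublished manuscript*

## SECTION 1
## INTRODUCTION

We ask whether an estimator which sets some coordinates equal to zero can be improved without worsening the estimate of any linear combination of the parameters. Section 2 treats a multivariate normal mean, and section 3 treats regression coefficients.

The question joins two parts of Baranchik's report [2]. His section 2.4 computes the risk of the James–Stein estimator one component at a time, and shows how some components pay for the gain in total risk. His section 2.5 takes an estimator with coordinates $h_iX_i$, each with its own factor, and replaces negative factors by zero. The result is an early example of a rule which deletes variables. Must some linear combination pay for any further improvement of such a rule?

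The appropriate criterion is the matrix of mean squared errors. By this criterion the sample mean cannot be improved, since each of its linear combinations is admissible [3]; see also [7]. The matrix improvements of [1] and [11] concern a different problem, in which every coordinate is itself a vector of at least three means.

With known variance and sum of squares loss, rules which delete variables are inadmissible because they are not analytic [5]. Improvements under a fixed scalar loss have been studied for preliminary test estimators [12], the positive-part estimator [13], and the lasso [9]. The closest result we know for the matrix criterion is the equivalence theorem of Magnus and Durbin [10], extended in [6]. When only one predictor is in doubt, it reduces the matrix comparison to a univariate one. With two or more predictors in doubt, the off-diagonal entries contain products of biases, and improving each coordinate separately is not enough.

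We prove the following for normal regression with a design of full column rank and fixed tuning constants.

(i) For every such design, with the variance known or unknown, each of the following is beaten by a single estimator, strictly, for every nonzero linear combination of the coefficients subject to selection and at every parameter value: the lasso, the nonnegative garrote, best subset selection, backward elimination, SCAD and MCP. When the variance is unknown, the tuning constants are measured in units of the residual standard deviation of the full model.

(ii) With known variance, selection by a penalized residual sum of squares from an arbitrary list of models, penalizing the full model most, is inadmissible for the matrix criterion if the list contains the full model and a model of one dimension less.

(iii) With known variance and mutually orthogonal groups of predictors, the rule which keeps or deletes each group by a chi-square test is admissible for the matrix criterion if and only if every group has at least two members.

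Thus non-smoothness alone does not decide the question. It matters whether variables can be deleted one at a time. In the proofs, the idea of a small oscillating correction near a corner comes from Shao and Strawderman [13], and division by a formal marginal density comes from Brown [5].

## SECTION 2
## ESTIMATORS OF A NORMAL MEAN WHICH DELETE COORDINATES

### 2.1 A class of estimators.

Let $X$ be $p$-variate normal with mean $\theta$ and covariance matrix $\sigma^2\Sigma$, where $\Sigma$ is known and positive definite. If $\sigma$ is known, put $\hat\sigma=\sigma$. Otherwise let $\hat\sigma$ be independent of $X$, with $n\hat\sigma^2/\sigma^2$ distributed as $\chi^2_n$, $n\ge1$. The matrix risk of an estimator $\delta$ is

$$M(\delta)=E(\delta-\theta)(\delta-\theta)'. \tag{2.1.1}$$

We call $\delta_0$ *matrix-inadmissible* if, for some $\delta$, the matrix $M(\delta_0)-M(\delta)$ is nonnegative definite at every parameter value and nonzero at some value. This property is unchanged by nonsingular linear transformations.

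We consider the estimators

$$\delta_s=X-\hat\sigma\,\Sigma\,s(T),\qquad T=X/\hat\sigma, \tag{2.1.2}$$

where $s:R^p\to R^p$ is bounded and measurable. In regression, $s$ is the scaled vector of inner products of the predictors with the residuals. We impose two conditions, apart from null sets. The first says that $s_j$ settles down when its own coordinate is large.

**(A)** For each $j$ there are constants $l_j^+$, $l_j^-$ and $a_j\ge0$ such that, uniformly in the other coordinates,

$$s_j(t)=l_j^\pm+a_j/t_j+o(1/|t_j|)\quad\text{as }t_j\to\pm\infty .$$

The second says that $s_j$ has a jump or a corner when all the other coordinates are large. For fixed $j$, write $t=(t_j,r)$, where $r=(t_k)_{k\ne j}$.

**(B)** There are constants $L>0$, $J_0>0$ and $0<h_0\le1$ with the following property. For each $j$ and each vector of signs $e=(e_k)_{k\neq j}$, there is a bounded smooth function $\xi(r)$ on
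$$O_e=\{r:e_kt_k>L\text{ for all }k\ne j\},$$
with each $t_k\,\partial\xi/\partial t_k$ bounded, such that for $r\in O_e$ and $|t_j-\xi(r)|\le h_0$:

- **(B1)** for $k\ne j$, $s_k$ does not depend on $t_j$;
- **(B2)** as a function of $t_j$, $s_j$ has two continuous derivatives on each side of $\xi(r)$, bounded uniformly in $r$. At $\xi(r)$, either $s_j$ jumps (we then put $m=0$), or $s_j$ is continuous and its derivative jumps ($m=1$). The jump $J(r)$ satisfies $|J(r)|\ge J_0$. Its sign and $m$ depend only on $j$ and $e$.

For example, take $\Sigma=I$, and let $s_j=t_j$ when $t_j^2\le c$ and $s_j=c/t_j$ otherwise. Both conditions hold, and $\delta_s$ is the truncated estimator with coordinates $\max(0,1-c\hat\sigma^2/X_j^2)X_j$.

**Theorem 1.** *If $s$ is bounded and satisfies (A) and (B), there are a bounded smooth function $g$ and a constant $c>0$, neither depending on $\theta$ or $\sigma$, such that*

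$$M(\delta_s)-M(\delta_{s-g})\ \succeq\ c\,\sigma^2\,\Sigma\,\operatorname{diag}\Big(\frac1{1+\theta_j^2/\sigma^2}\Big)\,\Sigma \tag{2.1.3}$$

*for all $\theta$ and $\sigma$. In particular, $\delta_{s-g}$ has strictly smaller mean squared error than $\delta_s$ for every nonzero linear combination of $\theta$.*

By scale equivariance we may take $\sigma=1$. Write $V=\hat\sigma$, so that $EV^2=1$, and put

$$w_j=(1+\theta_j^2)^{-1},\qquad \bar s=E[V^2s(T)].$$

For $u\in R^p$, let $\Delta(u)=u'\Sigma^{-1}[M(\delta_{s-g})-M(\delta_s)]\Sigma^{-1}u$. We have
$$\Sigma^{-1}(\delta_s-\theta)=\Sigma^{-1}(X-\theta)-Vs(T).$$
Stein's identity [14], applied given $V$, therefore yields

$$\Delta(u)=E\big[\,2u'(\nabla g)u-2V^2(u'g)(u's)+V^2(u'g)^2\big] \tag{2.1.4}$$

whenever $g$ and its Jacobian matrix $\nabla g$ are bounded. All functions are evaluated at $T$. We must show that $\Delta(u)\le-c\sum w_ju_j^2$.

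It is convenient to introduce $R=(1+V)(1+\|X-\theta\|)$. Its moments are all finite and do not depend on $\theta$. Since $|\theta_j|\le V|T_j|+|X_j-\theta_j|$,

$$\frac1{1+|T_j|}\le R\,w_j^{1/2}. \tag{2.1.5}$$

Throughout, $C$ denotes constants which do not depend on $\theta$ or $u$.

The function $g$ will have two parts. The first produces a gain in the $j$th diagonal entry when $\theta_j$ is large, at some cost when $\theta_j$ is moderate. The second uses the jump or corner to pay that cost.

### 2.2 A correction for large coordinates.

**Lemma 1.** *There are a bounded smooth function $v$ with bounded Jacobian, and positive constants $c_1,K_1,L_1$, such that for all $u$ and $\theta$*

$$\begin{aligned}E\big[2u'(\nabla v)u-2V^2(u'v)(u's)\big]\le{}&\sum_j\big(K_11\{|\theta_j|\le L_1\}-c_1w_j\big)u_j^2\\&-E[V^2(u'v)^2]-(u'\bar s)^2 .\end{aligned} \tag{2.2.1}$$

**Proof.** Let $v_j$ be a smooth function of $t_j$ alone, equal to $l_j^\pm+(a_j+\alpha)/t_j$ for $\pm t_j\ge1$. The number $\alpha>0$ is chosen below. We use

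$$-2(u'v)(u's)=\{u'(v-s)\}^2-(u'v)^2-(u's)^2 .$$

The first square is at most $p\sum u_j^2(v_j-s_j)^2$. Also $E[V^2(u's)^2]\ge(u'\bar s)^2$, because $EV^2=1$. It is therefore enough to show that

$$d_j=E\big[2\,dv_j/dt_j+pV^2(v_j-s_j)^2\big]\le K_11\{|\theta_j|\le L_1\}-c_1w_j. \tag{2.2.2}$$

By (A), there is an $L_0$ such that, for $|t_j|>L_0$,

$$\frac{dv_j}{dt_j}\le-\frac{\alpha}{(1+|t_j|)^{2}},\qquad |v_j-s_j|\le\frac{2\alpha}{1+|t_j|} .$$

Consequently

$$d_j\le-2\alpha E\frac1{(1+|T_j|)^2}+4p\alpha^2E\frac{V^2}{(1+|T_j|)^2}+C\,E\big[(1+V^2)1\{|T_j|\le L_0\}\big].$$

The first expectation is at least $c_0w_j$ with $c_0>0$, as one sees by restricting it to the event $V\ge1$, $|X_j-\theta_j|\le1$. By (2.1.5), the second is at most $C_0w_j$ and the third is at most $Cw_j^2$. The constants $c_0$ and $C_0$ do not involve $\alpha$.

Taking $\alpha=c_0/(4pC_0)$ gives $d_j\le-\alpha c_0w_j+Cw_j^2$. This implies (2.2.2) with $c_1=\alpha c_0/2$. Q.E.D.

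### 2.3 A correction at the jump or corner.

**Lemma 2.** *For each $0<h\le h_0$ there is a bounded smooth function $\gamma$, with bounded Jacobian, such that $E[V^2\gamma_j^2]\le C_hw_j$ and, for all $K>0$, $u$ and $\theta$,*

$$\begin{aligned}&2K\,E\big[u'(\nabla\gamma)u-V^2(u'\gamma)(u's)\big]\\&\qquad\le(u'\bar s)^2+\sum_j\big(C(K+K^2)h\,w_j-2Kc_21\{|\theta_j|\le L_1\}\big)u_j^2 .\end{aligned} \tag{2.3.1}$$

*Here $c_2>0$ and $C$ do not depend on $h$ or $K$.*

**Proof.** Fix a smooth function $\psi$ supported in $(-1,1)$, with $0\le\psi\le1$ and $\psi(0)=1$. Put $\psi_h(x)=\psi(x/h)$. Fix also a smooth nondecreasing function $\chi$, equal to 0 below $L+1$ and to 1 above $L+2$, and put $\chi_e(r)=\prod_{k\ne j}\chi(e_kt_k)$. With the $\xi$, $m$ and $J$ which belong to $(j,e)$, define

$$\gamma_{j,e}(t)=(-1)^{m+1}(\operatorname{sgn}J)\,\psi_h^{(m+1)}\big(t_j-\xi(r)\big)\,\chi_e(r),\qquad\gamma_j=\sum_e\gamma_{j,e}. \tag{2.3.2}$$

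Since $\gamma_j$ vanishes unless $t_j$ lies in a bounded interval, (2.1.5) gives $E[V^2\gamma_j^2]\le C_hw_j$. In the rest of the proof, the constants $C$ do not depend on $h$.

We begin with a general estimate. Fix $j$ and $e$, and let $r$ now stand for the remaining coordinates of $T$. Let $F_h$ be the event $\{r\in O_e,\ |T_j-\xi(r)|\le h\}$, and let $\phi$ be the $N(0,\Sigma)$ density.

Given $V$ and the other coordinates of $X$, the event $F_h$ confines $X_j$ to an interval of length $2hV$. Moreover $(1+\|y\|)^a\phi(y)$ is bounded by an integrable function of the coordinates of $y$ other than $y_j$. Hence $E[R^a1_{F_h}]\le Ch$ for each fixed $a$. On $F_h$ the variable $T_j$ is bounded, so $1\le CR^2w_j$ by (2.1.5). Thus

$$E[R^a1_{F_h}]\le Ch\,w_j. \tag{2.3.3}$$

Given $V$, the density of $T$ is $\Phi(t)=V^p\phi(Vt-\theta)$. It satisfies $|\partial_j^i\Phi|\le CR^i\Phi$ for $i\le3$. Let $H$ be a function of $(r,V)$ which vanishes for $r\notin O_e$. Integrating by parts $i$ times in $t_j$ gives

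$$\big|E\big[\psi_h^{(i)}(T_j-\xi(r))\,H\big]\big|\le C\,E\big[|H|R^i1_{F_h}\big],\qquad i\le3. \tag{2.3.4}$$

Now put

$$\mu_j=E[V^2\gamma_j],\qquad B_{jk}=E\big[\partial_k\gamma_j-V^2\gamma_j(s_k-\bar s_k)\big].$$

The left side of (2.3.1) is then

$$2K\sum_{j,k}B_{jk}u_ju_k-2K(u'\mu)(u'\bar s). \tag{2.3.5}$$

We estimate its terms in three steps.

(i) Since $V\le R$, (2.3.3) and (2.3.4) give $|\mu_j|\le Chw_j$ and $|E\,\partial_j\gamma_j|\le Chw_j$.

(ii) Let $k\ne j$. We first show that

$$|s_k-\bar s_k|\le CR\,w_k^{1/2}. \tag{2.3.6}$$

By (A), the boundedness of $s$, and (2.1.5), $s_k$ is within $CRw_k^{1/2}$ of $l_k^{\pm}$, where the sign is that of $T_k$. If $T_k$ and $\theta_k$ have different signs, then $|X_k-\theta_k|\ge|\theta_k|$, and so $Rw_k^{1/2}\ge1$. The same bound therefore holds with the sign of $\theta_k$, either sign being used if $\theta_k=0$. Averaging this bound with the weight $V^2$ gives (2.3.6).

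By (B1), $s_k$ agrees on $F_h$ with a function of $r$. So (2.3.4) applies with $H=V^2\chi_e(s_k-\bar s_k)$.

The derivative $\partial_k\gamma_{j,e}$ is a sum of two terms of the form appearing in (2.3.4), with $H=\pm\partial_k\chi_e$ and $H=\pm\chi_e\partial_k\xi$. Both of these are bounded by $C/(1+|T_k|)\le CRw_k^{1/2}$. Using (2.3.3), we conclude that

$$|B_{jk}|\le Ch\,w_jw_k^{1/2}\le Ch\,(w_jw_k)^{1/2}.$$

(iii) For the diagonal entries, integrate by parts $m+1$ times on each side of $\xi(r)$. By (B2), the $m$th derivative of $s_j\Phi$ jumps by $J(r)\Phi(\xi(r),r)$, and any lower derivative is continuous. Hence

$$\int\gamma_{j,e}\,s_j\,\Phi\,dt_j\ \ge\ \chi_e(r)\Big\{|J(r)|\,\Phi(\xi(r),r)-C\int_{|t_j-\xi(r)|\le h}R^2\Phi\,dt_j\Big\}.$$

By (2.3.3), it follows that $E[V^2\gamma_js_j]\ge I_j-Chw_j$, where

$$I_j=J_0\sum_eE\Big[V^2\int\chi_e(r)\,\Phi(\xi(r),r)\,dr\Big]\ge0 .$$

The quantity $I_j$ does not involve $h$. Suppose that $|\theta_j|\le L_1$. Keep only the term whose signs $e_k$ are those of the $\theta_k$, and restrict it to $1\le V\le2$ and

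$$2L+4\le Ve_kt_k-|\theta_k|\le2L+5\qquad(k\ne j).$$

On this set $\chi_e=1$, and $\|V(\xi(r),r)-\theta\|$ is bounded by a constant. The set of $r$ in question has volume $V^{1-p}$. Thus $I_j\ge c_2>0$, whatever the other coordinates of $\theta$ may be. Together with (i), this gives

$$B_{jj}\le Chw_j-c_21\{|\theta_j|\le L_1\}.$$

Finally, $-2K(u'\mu)(u'\bar s)\le(u'\bar s)^2+K^2(u'\mu)^2$. Inserting (i)–(iii) in (2.3.5) and applying the Schwarz inequality proves (2.3.1). Q.E.D.

### 2.4 Proof of Theorem 1.

Take

$$g=\varepsilon(v+K\gamma),\qquad K=K_1/(2c_2),\qquad0<\varepsilon\le\tfrac12 .$$

The last term of (2.1.4) has expectation at most

$$2\varepsilon^2E[V^2(u'v)^2]+2\varepsilon^2K^2pC_h\sum_jw_ju_j^2 .$$

Add (2.2.1) and (2.3.1). The terms $(u'\bar s)^2$ cancel, and so do the indicator terms. The negative term $-E[V^2(u'v)^2]$ absorbs the first term of the last display, because $2\varepsilon\le1$. We are left with

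$$\Delta(u)\le\varepsilon\big\{-c_1+C(K+K^2)h+2\varepsilon K^2pC_h\big\}\sum_jw_ju_j^2 .$$

Choose first $h$, and then $\varepsilon$, so small that the expression in braces is at most $-c_1/2$. This proves (2.1.3) with $c=\varepsilon c_1/2$. Q.E.D.

## SECTION 3
## MULTIPLE REGRESSION

### 3.1 The problem.

Let $Y$ be an $N$-variate normal vector with mean $Z_0\alpha+Z\beta$ and covariance matrix $\sigma^2I$. The matrix $(Z_0,Z)$ is fixed and has full column rank. The $p$ columns of $Z$ are subject to selection. The columns of $Z_0$, if there are any, are always kept; the intercept is the usual example.

Let $X$ be the least squares estimator of $\beta$ in the full model, and let $\sigma^2\Sigma$ be its covariance matrix. If $\sigma$ is unknown, let $\hat\sigma^2$ be the residual mean square, on $n\ge1$ degrees of freedom. We are then in the setting of section 2.1, with $\theta=\beta$.

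Given an estimator $\delta(X,\hat\sigma)$ of $\beta$, we estimate $\alpha$ by regressing $Y-Z\delta$ on $Z_0$. Put $P=(Z_0'Z_0)^{-1}Z_0'Z$. The error in this estimate is $W-P(\delta-\beta)$, where $W$ has mean zero and is independent of $(X,\hat\sigma)$. The fitted regression function at a point $(z_0,z)$ therefore has mean squared error

$$E(z_0'W)^2+\ell'M(\delta)\ell,\qquad\ell=z-P'z_0. \tag{3.1.1}$$

This is the reduction used in [10] and [6]. It shows that an improvement of $M(\delta)$ is an improvement at all values of the predictors simultaneously.

### 3.2 An everywhere better estimator for the usual selection procedures.

Write $b=\delta/\hat\sigma$ and $Q(b)=(T-b)'\Sigma^{-1}(T-b)$. Then $\hat\sigma^2Q(b)$ is the increase in the residual sum of squares over that of the full model. We consider the following procedures. All tuning constants are fixed and positive, and ties are broken measurably.

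(a) *The lasso* [15] minimizes $\frac12Q(b)+\sum\lambda_j|b_j|$.

(b) *The nonnegative garrote* [4] minimizes $\frac12Q(b)+\lambda\sum b_j/T_j$ subject to $b_j/T_j\ge0$.

(c) *Best subset selection* uses least squares on the subset $A$ which minimizes $Q+\kappa|A|$. When $\sigma$ is unknown, we also allow the criterion $N\log(n+Q)+\kappa|A|$. These criteria include $C_p$, AIC and BIC.

(d) *Backward elimination* starts from the full model. It repeatedly deletes the predictor with the smallest absolute $t$ statistic, computed with $\hat\sigma$, as long as that statistic is below $\tau$.

(e) *SCAD* [8] and *MCP* [16] take a global minimizer of $\frac12Q(b)+\sum\pi(|b_j|)$. The penalty $\pi$ is continuous, nondecreasing, piecewise quadratic and eventually constant, with $\pi(0)=0$ and $\pi'(0+)>0$.

**Corollary.** *For every design of full column rank, with $\sigma$ known or unknown, the conclusion of Theorem 1 holds for each of (a)–(e). The improved estimator has strictly smaller mean squared error (3.1.1) at every point with $\ell\ne0$, for all values of the parameters.*

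**Proof.** Each procedure has the form (2.1.2), with $s=\Sigma^{-1}(t-b)$.

In each case $s$ is bounded. For (a), the conditions for a minimum give $|s_j|\le\lambda_j$. For (b), (c) and (e), comparison with $b=t$ bounds $Q$. For (d), each deletion adds less than $\tau^2$ to $Q$.

Thus $t-b$ is bounded, and when $|t_j|$ is large, $b_j$ is large and has the sign of $t_j$. The conditions for a minimum, or the normal equations, then give

$$s_j=\lambda_j\operatorname{sgn}t_j\ \text{ in (a)},\qquad s_j=\lambda/t_j\ \text{ in (b)},\qquad s_j=0\ \text{ in (c), (d), (e)}.$$

This proves (A), and it also proves (B1) for large $L$.

To check (B2), let $r\in O_e$. We have

$$b_j=t_j-\zeta-\Sigma_{jj}s_j,\qquad\zeta=\sum_{k\ne j}\Sigma_{jk}s_k .$$

In (a), $\zeta$ is constant on $O_e$, and $s_j$ equals $(t_j-\zeta)/\Sigma_{jj}$ truncated to $[-\lambda_j,\lambda_j]$. This function has a corner at $\xi=\zeta+\lambda_j\Sigma_{jj}$.

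In (b), $\zeta=\lambda\sum_{k\ne j}\Sigma_{jk}/t_k$. For $t_j>0$,

$$s_j=\min\{(t_j-\zeta)/\Sigma_{jj},\ \lambda/t_j\}.$$

There is a corner at $\xi=\frac12\{\zeta+(\zeta^2+4\lambda\Sigma_{jj})^{1/2}\}$, where the derivative falls by at least $1/\Sigma_{jj}$. The function $\xi$ is smooth, bounded, and bounded away from zero, and $\partial\xi/\partial t_k=O(t_k^{-2})$.

In (c) and (d), only the $j$th predictor can be deleted. Apart from ties, it is deleted exactly when $|t_j|$ is below a fixed positive threshold. So $s_j$ equals $t_j/\Sigma_{jj}$ below the threshold and 0 above it, and has a jump.

In (e), every other coordinate of the minimizer lies where $\pi$ takes its maximum value. It follows that $b_j$ minimizes $(t_j-b_j)^2/(2\Sigma_{jj})+\pi(|b_j|)$. Hence $s_j$ is a piecewise linear function of $t_j$ alone. It equals $t_j/\Sigma_{jj}$ near zero and vanishes for large $|t_j|$, so it has a jump or a corner.

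The statement about the regression function follows from (2.1.3) and (3.1.1). Q.E.D.

### 3.3 Selection from an arbitrary list of models.

Condition (B) requires that every predictor can be deleted by itself. For selection by a penalized sum of squares, one such deletion is enough. In this subsection and the next, $\sigma$ is known. After a linear transformation, we may suppose that $X$ is $N(\theta,I)$.

Let $S_0=R^p,S_1,\dots,S_q$ be distinct subspaces, with orthogonal projections $\Pi_i$. Let $\kappa_0=0$, and let $\kappa_1,\dots,\kappa_q$ be positive. Define

$$Q_i(x)=\tfrac12\|x-\Pi_ix\|^2-\kappa_i,\qquad\delta_0(x)=\Pi_ix\ \text{ for the $i$ which minimizes }Q_i(x). \tag{3.3.1}$$

This includes, for example, the choice of the degree of a polynomial by $C_p$.

**Theorem 2.** *If one of the subspaces has dimension $p-1$, then the estimator (3.3.1) is matrix-inadmissible.*

**Proof.** Rotate the coordinates so that $S_1=\{x_1=0\}$, and let $e_1$ be the first unit vector. Put $\tau=(2\kappa_1)^{1/2}$ and $\rho=\min_iQ_i$. The function $\rho$ is bounded and Lipschitz, and $\delta_0=x-\nabla\rho$ almost everywhere.

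With $\psi_h$ as in section 2.3 and $0<h\le1$, define

$$f(x_1)=\frac{x_1}{1+x_1^2}+K\psi_h'(x_1-\tau),\qquad\delta=\delta_0+\varepsilon f(x_1)\,e^{\rho(x)}e_1 .$$

The factor $e^\rho$ makes the off-diagonal terms in Stein's identity cancel exactly. We obtain

$$M(\delta)-M(\delta_0)=\varepsilon\,E\big[2f'(X_1)e^{\rho}+\varepsilon f(X_1)^2e^{2\rho}\big]\,e_1e_1' . \tag{3.3.2}$$

Here $f'$ denotes the derivative of $f$.

For $x_1^2\ge3$, the derivative of $x_1/(1+x_1^2)$ is at most $-1/\{2(1+x_1^2)\}$. Since $e^\rho$ lies between two positive constants, it follows as in Lemma 1 that this part of $f$ contributes at most
$$K_11\{|\theta_1|\le L_1\}-c_1w_1$$
to $E[f'e^\rho]$, for suitable new positive constants.

For the other part of $f$, write $x=(x_1,r)$. Let $\Omega$ be the set of $r$ for which $Q_i(\tau,r)>0$ for all $i\ge2$. For each $i\ge2$, some vector orthogonal to $S_i$ is not parallel to $e_1$. The complement of $\Omega$ is therefore contained in finitely many slabs of finite width. These slabs fill at most half of any ball of a sufficiently large fixed radius. Hence the probability that $(X_2,\dots,X_p)$ lies in $\Omega$ is bounded below, uniformly in $\theta$.

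For fixed $r$, the function $e^\rho$ is continuous and piecewise smooth in $x_1$. On the pieces, its first two derivatives are bounded uniformly in $r$. Because $\rho$ is a minimum of smooth functions, every jump of the first derivative is downward. When $r\in\Omega$, the derivative jumps by $-\tau$ at $x_1=\tau$.

Let $\phi_1$ be the standard normal density. Two integrations by parts give

$$\int\psi_h''(x_1-\tau)\,e^{\rho}\,\phi_1(x_1-\theta_1)\,dx_1\le-\tau\phi_1(\tau-\theta_1)1_\Omega(r)+Chw_1 .$$

Averaging over $r$, we find

$$E[f'e^\rho]\le(K_1-Kc_2)1\{|\theta_1|\le L_1\}-(c_1-CKh)w_1,$$

where $c_2>0$ and $C$ do not depend on $h$ or $K$.

Take $K=K_1/c_2$, and then take $h$ so small that $CKh\le c_1/2$. Since $E[f^2e^{2\rho}]\le C_hw_1$, the expectation in (3.3.2) is negative for every $\theta$ once $\varepsilon$ is small enough. Q.E.D.

### 3.4 Groups of predictors.

Suppose now that the predictors fall into groups which are mutually orthogonal after adjustment for $Z_0$. In canonical form, $X=(X_{(1)},\dots,X_{(q)})$ is $N(\theta,I)$. Testing each group separately gives the estimator with blocks

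$$\delta_{0(i)}=X_{(i)}\,1\{\|X_{(i)}\|>\tau_i\},\qquad\tau_i>0. \tag{3.4.1}$$

**Theorem 3.** *The estimator (3.4.1) is matrix-admissible if and only if every group has dimension at least two.*

**Proof.** The estimator has the form (3.3.1). There is one subspace for each set of deleted groups, and its $\kappa$ is the sum of $\tau_i^2/2$ over that set. If some group has dimension one, Theorem 2 applies.

Suppose that every group has dimension at least two, and that $M(\delta)\preceq M(\delta_0)$ for all $\theta$. We show that $\delta_{(1)}=\delta_{0(1)}$ almost everywhere. The other groups are treated in the same way.

Let $u$ and $\nu$ be orthonormal vectors in the first group, and let $\lambda>0$. Put $\theta=\vartheta u+\lambda\nu$. Following Blyth [3], give $\vartheta$ the prior distribution $N(0,a^{-1}-1)$, where $0<a<1$. The posterior mean of $\vartheta$ is $(1-a)u'X$.

Write $x^\perp=x-(u'x)u$. Comparison of the Bayes risks for $u'\theta$ shows that

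$$\int\{u'\delta-(1-a)u'x\}^2\exp\big\{-\tfrac12a(u'x)^2-\tfrac12\|x^\perp\|^2+\lambda\nu'x\big\}\,dx$$

does not exceed the same integral with $\delta_0$ in place of $\delta$. In the latter integral, the region $\|x_{(1)}\|>\tau_1$ contributes $O(a^{1/2})$ for fixed $\lambda$. The remaining region contributes at most $Ce^{\lambda\tau_1}$, with $C$ independent of $a$ and $\lambda$. Letting $a\to0$ and using Fatou's lemma, we get

$$\int\{u'(\delta-x)\}^2\exp\big\{-\tfrac12\|x^\perp\|^2+\lambda(\nu'x-\tau_1)\big\}\,dx\le C .$$

Now let $\lambda\to\infty$. It follows that $u'\delta=u'x$ almost everywhere on $\{\nu'x>\tau_1\}$.

Apply this to a countable dense set of orthonormal pairs $(u,\nu)$. If $\|x_{(1)}\|>\tau_1$, the vectors $\nu$ with $\nu'x>\tau_1$ form a nonempty open cap of the sphere, and the corresponding vectors $u$ span the group. Hence $\delta_{(1)}=x_{(1)}$ almost everywhere on $\{\|x_{(1)}\|>\tau_1\}$.

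At $\theta=0$, our hypothesis gives $E\|\delta_{(1)}\|^2\le E\|\delta_{0(1)}\|^2$. This forces $\delta_{(1)}=0$ almost everywhere on the remaining set. Q.E.D.

The theorem remains true if the competing estimator of $\beta$ may use all of $Y$. When $\alpha+P\beta$ is held fixed, $X$ is sufficient. The proof then applies to $E(\delta\mid X)$, and strict convexity gives $\delta=\delta_0$ almost everywhere.

Taking $q=1$ shows that the ordinary preliminary test estimator in two or more dimensions cannot be improved for all linear combinations, although it can be improved in total risk [12]. By Theorem 1, testing the same coordinates one at a time always leaves room for such an improvement.

### 3.5 Scope of the results.

The improvements constructed here establish inadmissibility, but we make no claim that they are numerically large. The constants $h$ and $\varepsilon$ may have to be very small, and the improved estimators need not have any coordinates exactly equal to zero.

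The proofs do not cover tuning by cross-validation, or designs with more predictors than observations. They also leave open whether the converse of Theorem 2 holds for lists of models other than those formed from orthogonal groups.
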